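\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The Exact Tracking Exponent of Adam\\ for Stochastic Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent work has shown that Adam can track the drifting parameters of a stochastic system from nonstationary and dependent data. The resulting bounds are best in the limit where Adam reduces to the least mean squares (LMS) algorithm, so they leave open what its second moment achieves and how it should be tuned. This paper answers both questions, up to constants, for systems whose regressor amplitudes may vary arbitrarily and may vanish. We replace conditional excitation by a weaker, scale-free condition, and we allow the denominator of Adam to be any power $p\in[0,1]$ of the second moment. For parameter drift of size $\eps$ per step, the best worst-case mean-square prediction error over all hyperparameters is of exact order $\eps^{(1+p)/(2+p)}$. Adam therefore has exponent $3/5$. This is strictly better than the exponent $1/2$ of LMS-type algorithms and strictly worse than the minimax exponent $2/3$, which is attained at $p=1$. The stepsize and second-moment memory that achieve $3/5$ are unique up to constants. We also determine the best error for each value of the offset in the denominator: the optimal offset is of order $\eps^{1/5}$, and a negligible offset lowers the exponent to $4/7$. The upper bounds cover nonlinear models with feedback. The lower bounds hold for a linear regression with absolute-value loss.
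\end{abstract}

\section{Introduction}\label{sec:intro}
Adam~\cite{KB} divides each coordinate of an averaged gradient by the square root of a moving average of past squared gradients. It costs little more than stochastic gradient descent, and it is routinely applied to data whose distribution and underlying parameters change over time. Most of its theory concerns a fixed objective; see, e.g., \cite{Reddi,Zhang,Defossez}, and \cite{JLZ} for an advantage over stochastic gradient descent in that setting.

For time-varying systems, adaptive identification provides the natural framework. Under the conditional excitation (CE) condition of Guo~\cite{Guo90}, the stability and performance of LMS, forgetting factor recursive least squares (FFRLS) and the Kalman filter can be studied without independence or stationarity \cite{Guo94,GL}. Momentum LMS was treated in~\cite{MLMS}. Zheng, Jin and Guo~\cite{ZJG} then brought Adam into this framework. They proved a parameter tracking bound under CE and a prediction bound without excitation. For a quadratic error measure and drift of size $\eps$ per step, their prediction bound is at best of order $\eps^{1/2}$. This order is reached as $\beta_1\to0$ and $\beta_2\to1$, where Adam becomes LMS. They list systematic hyperparameter design as an open direction. Sahu et al.~\cite{Sahu} obtained tracking bounds for Adam when the preconditioned mean gradient is strongly monotone, and compared them with upper bounds for stochastic gradient descent.

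A comparison of upper bounds cannot tell whether a well-tuned Adam tracks better than a well-tuned LMS. Nor can it tell whether Adam matches second-order methods, which attain the order $\eps^{2/3}$ in linear regression at a cost at least quadratic in the dimension \cite{VMC,BW}.

Uniformly exciting data are not the place to look for a difference in exponents, since LMS already has the classical error $O(\alpha+\eps^2/\alpha^2)$ there. Coordinatewise gains are designed for features that are rare, weak or intermittent~\cite{DHS}, and CE with a fixed constant limits all of these. We therefore keep the part of CE that prevents collinearity and drop its lower bound on amplitude. The contributions are as follows.

\begin{enumerate}
\item \emph{First,} under this scale-free condition we prove that Adam attains the error $O(\eps^{3/5})$ for a class of nonlinear systems, with any fixed $\beta_1<1$. If the square root is replaced by a power $p\in[0,1]$, the error is $O(\eps^{(1+p)/(2+p)})$. The proof uses the forgetting in the second moment as a source of dissipation that absorbs parameter drift.

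\item \emph{Second,} we prove matching lower bounds for every $p$ and every choice of hyperparameters. We also show that sharing one second moment among the coordinates cannot improve on $\eps^{1/2}$. Thus Adam has a polynomial advantage over LMS, the advantage comes from coordinatewise adaptation, and Adam still misses the minimax rate by a polynomial factor.

\item \emph{Third,} we solve the tuning problem up to constants. Within the usual range $\beta_1^2\le\sqrt{\beta_2}$, Adam attains its best order only if the stepsize $\alpha$, the forgetting rate $1-\beta_2$ and the offset $c_0$ satisfy
\[
\alpha\asymp\eps^{3/5},\qquad 1-\beta_2\asymp\eps^{4/5},\qquad c_0\asymp\eps^{1/5}.
\]
We also find the exact cost of every other offset in $(0,1]$.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Best worst-case mean-square prediction error}
\begin{tabular}{lc}
\hline
Algorithm & Exact order\\ \hline
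Constant gain, with or without momentum ($p=0$) & $\eps^{1/2}$\\
Adam with a negligible offset and $\beta_1^2\le\sqrt{\beta_2}$ & $\eps^{4/7}$\\
Adam with all hyperparameters tuned ($p=1/2$) & $\eps^{3/5}$\\
Adam without the square root ($p=1$) & $\eps^{2/3}$\\
Best of all causal estimators & $\eps^{2/3}$\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Powers other than $1/2$ appear in~\cite{Padam}, and the square root was removed for strongly convex problems in \cite{MH,SAdam}. The logarithmic telescoping in Lemma~\ref{lem:log} is standard; see~\cite{Defossez}. We remove momentum by summation by parts as in~\cite{Alacaoglu}. The bound $\eps^{2/3}$ for arbitrary estimators is a classical two-point argument~\cite{Tsybakov}. The instability in Lemma~\ref{lem:pump} is related to that of signed-regressor LMS~\cite{Sethares}. To our knowledge, the exponents $3/5$ and $4/7$, the law $(1+p)/(2+p)$, and the resulting tuning rule are new.

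Section~\ref{sec:problem} describes the model and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} discusses their scope.

\noindent\textbf{Notation.}
The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $|X|_2=(\E X^2)^{1/2}$. The symbol $\odot$ denotes the elementwise product. Powers, quotients and absolute values of vectors are elementwise, and $\one$ is the all-ones vector. For a matrix $A$, $\operatorname{Diag}A$ is its diagonal part. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants never depend on $\eps$, $\alpha$, $\beta_2$ or $c_0$.

\section{Problem formulation and algorithm}\label{sec:problem}
\subsection{Problem formulation}
Following~\cite{ZJG}, consider
\begin{equation}
y_{k+1}=G_k(\phi_k,\theta_k,\zeta_{k+1}),\qquad k\ge0,
\end{equation}
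with output $y_{k+1}\in\mathbb R$, regressor $\phi_k$, noise $\zeta_{k+1}$ and unknown parameter $\theta_k\in\mathbb R^d$. The sequence $(y_k,\phi_k,\theta_k)$ is adapted to a filtration $\{\mathcal F_k\}$. Put $\Delta_k=\theta_k-\theta_{k-1}$.

A predictor $f_k(\phi_k,\vartheta)$ and a loss $\mathcal L(y,\hat y)$ are given. Let $g_k(\vartheta)$ be the gradient of the predictor in $\vartheta$. Let $\ell_{k+1}(\vartheta)$ be a measurable subgradient of $\mathcal L(y_{k+1},\cdot)$ at $f_k(\phi_k,\vartheta)$, and set
\[
\psi_k(\vartheta)=\E[\ell_{k+1}(\vartheta)\mid\mathcal F_k].
\]
Conditional expectations that depend on $\vartheta$ are computed from regular conditional distributions.

For estimates $\hat\theta_k$, write $e_k=\hat\theta_k-\theta_k$ and $g_k=g_k(\hat\theta_k)$. We study
\begin{equation}
\mathcal R=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E(g_k^\T e_k)^2,
\qquad
\mathcal E=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E\|g_k\odot e_k\|^2 .
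\end{equation}
For a linear predictor, $\mathcal R$ is the mean-square distance between the adaptive prediction and the prediction made with the true parameter. The same holds up to constants for a predictor $F(\phi_k^\T\vartheta)$ with $F'$ between two positive constants. The quantity $\mathcal E$ is the parameter tracking error, with each coordinate weighted by its current influence on the prediction. Clearly $\mathcal R\le d\,\mathcal E$.

\subsection{The Adam algorithm}
Let $D$ be a product of compact intervals, and let $\Pi$ clip each coordinate to its interval. This is the projection onto $D$ in every diagonally weighted norm, including the one used in~\cite{ZJG}. Put $\delta_1=1-\beta_1$ and $\delta_2=1-\beta_2$.

\begin{algorithm}[h]
\caption{Adam with power $p\in[0,1]$}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $c_0>0$
\State Choose $\hat\theta_0\in D$ and set $m_0=v_0=0$
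\For{$k=0,1,2,\ldots$}
\State $\xi_k\gets\ell_{k+1}(\hat\theta_k)\,g_k$
\State $m_{k+1}\gets\beta_1m_k+\delta_1\xi_k$
\State $v_{k+1}\gets\beta_2v_k+\delta_2\xi_k^2$
\State $q_{k+1}\gets v_{k+1}^{\,p}+c_0\one$
\State $\hat\theta_{k+1}\gets\Pi(\hat\theta_k-\alpha\,m_{k+1}/q_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $p=1/2$ this is the algorithm of~\cite{ZJG}, which also omits bias correction. For $p=0$, with $v^0=\one$, it is the constant-gain gradient algorithm with momentum. For $p=1$ it is a diagonal analogue of FFRLS. In every case a step costs $O(d)$ operations beyond the gradient.
\end{remark}

\section{The main results}\label{sec:main}
\subsection{Tracking and prediction bounds}
\begin{assumption}[Parameters]\label{a1}
For some $\eps\in(0,1]$ and all $k$, $\theta_k\in D$ and $\E\|\Delta_{k+1}\|^2\le\eps^2$.
\end{assumption}

\begin{assumption}[Regularity and sector condition]\label{a2}
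There are $M,L,\mu>0$ such that, almost surely, for all $k$ and $\vartheta\in D$:
\begin{enumerate}
\item[(i)] $|\ell_{k+1}(\vartheta)|\le M$, $\|g_k(\vartheta)\|\le M$, and $g_k(\cdot)$ is $L$-Lipschitz on $D$;
\item[(ii)] $\psi_k(\vartheta)\,g_k(\vartheta)^\T(\vartheta-\theta_k)\ge\mu\bigl(g_k(\vartheta)^\T(\vartheta-\theta_k)\bigr)^2$;
\item[(iii)] $|\psi_k(\vartheta)|\le L\|g_k(\vartheta)\odot(\vartheta-\theta_k)\|$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Scale-free conditional excitation]\label{a3}
There are $\gamma>0$ and an integer $h\ge1$ such that, almost surely, for all $j\ge0$ and $\vartheta\in D$,
\begin{equation}
A_j(\vartheta)\triangleq\E\Bigl[\sum_{k=jh+1}^{(j+1)h}g_k(\vartheta)g_k(\vartheta)^\T\Bigm|\mathcal F_{jh}\Bigr]
\succeq\gamma\operatorname{Diag}A_j(\vartheta).
\end{equation}
\end{assumption}

\begin{remark}
Assumption~\ref{a2} is the corresponding condition of~\cite{ZJG}, except that (iii) retains the factor $g_k$. With bounded regressors, it holds for logistic regression and for least squares with bounded martingale-difference noise. It also holds for absolute-value loss if the noise has conditional median zero and a conditional density bounded above and below on the range of the prediction errors.
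\end{remark}

\begin{remark}
The CE condition $A_j(\vartheta)\succeq\gamma'I$ implies Assumption~\ref{a3} with $\gamma=\gamma'/(hM^2)$. Assumption~\ref{a3} is much weaker, since it allows any coordinate to be arbitrarily small, or zero, for arbitrarily long. It is automatic when $d=1$ and for one-hot regressors, however these are selected. For a linear predictor it also holds, with $h=1$, whenever the entries of an otherwise arbitrary regressor are switched off independently with probability $\gamma$. Both $\phi_k$ and $\theta_k$ may depend on past outputs and estimates.
\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, and fix $p\in[0,1]$ and $\bar\beta<1$. There are $\kappa,C>0$, depending only on $p,\bar\beta,d,D,M,L,\mu,h,\gamma$, such that the following hold for all $\beta_1\le\bar\beta$ and $\alpha,c_0\in(0,1]$.
\begin{enumerate}
\item[(i)] If $p>0$, $\alpha\le c_0$ and $\delta_2\le\kappa\alpha c_0^{(1-p)/p}$, then
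\begin{equation}\label{eq:upper}
\mathcal E\le C\Bigl(\alpha+\frac{\eps c_0}{\alpha}+\frac{\eps^2}{\alpha\delta_2}\Bigr).
\end{equation}
\item[(ii)] If $p=1/2$ and $\delta_2\le\kappa$, then \eqref{eq:upper} holds with $C(\delta_2/\alpha)^2$ added to its right-hand side.
\item[(iii)] If $p=0$ and $\alpha\le c_0$, then $\mathcal E\le C(\alpha+\eps/\alpha)$.
\end{enumerate}
In particular, $\mathcal R\lesssim\mathcal E\lesssim\eps^{(1+p)/(2+p)}$ for
\begin{equation}\label{eq:tuning}
\alpha=\eps^{\frac{1+p}{2+p}},\qquad\delta_2=\kappa\,\eps^{\frac2{2+p}},\qquad c_0=\eps^{\frac p{2+p}} .
\end{equation}
\end{theorem}

\subsection{Exact worst-case performance}
A single linear model suffices to show that this order cannot be improved.

\begin{definition}\label{def:B}
The class $\mathcal B(\eps)$ consists of the systems
\[
y_{k+1}=\phi_k^\T\theta_k+\zeta_{k+1},\qquad\phi_k,\theta_k\in D=[-1,1]^3,
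\]
that satisfy Assumption~\ref{a1}, and Assumption~\ref{a3} with $h=1$ and $\gamma=1/6$. The predictor is $\phi_k^\T\vartheta$ and the loss is $|y-\hat y|$. The noise $\zeta_{k+1}$ is independent of $\mathcal F_k$ and has density $\frac1{14}\exp\{-(|x|-6)_+\}$. For a given algorithm, $R^*$ denotes the supremum of $\mathcal R$ over $\mathcal B(\eps)$.
\end{definition}

The density is constant on $[-6,6]$, which contains every prediction error. Hence
\begin{equation}\label{eq:linear}
|\ell_{k+1}(\vartheta)|=1\ \text{a.s.},\qquad\psi_k(\vartheta)=\mu\,\phi_k^\T(\vartheta-\theta_k),\qquad\mu=1/7 .
\end{equation}
Thus Assumption~\ref{a2} holds on $\mathcal B(\eps)$ with absolute constants.

\begin{theorem}\label{thm:exact}
Fix $p\in[0,1]$. The following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(i)] For Algorithm~\ref{alg},
\begin{equation}\label{eq:exact}
\inf_{\alpha>0,\ c_0>0,\ \beta_1,\beta_2\in[0,1)}R^*\asymp\eps^{\frac{1+p}{2+p}} .
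\end{equation}
\item[(ii)] Let $0<p<1$ and fix $K>0$. Every tuning with $R^*\le K\eps^{(1+p)/(2+p)}$ satisfies
\[
\alpha\asymp\eps^{\frac{1+p}{2+p}},\qquad\delta_2\asymp\eps^{\frac2{2+p}},\qquad c_0\lesssim\eps^{\frac p{2+p}} .
\]
Here the constants and the threshold on $\eps$ also depend on $K$.
\item[(iii)] If the second moment is shared, that is, $\xi_k^2$ is replaced by $\|\xi_k\|^2\one$ in Algorithm~\ref{alg}, then $R^*\gtrsim\eps^{1/2}$ for every tuning.
\item[(iv)] Every estimator based on past outputs and past and present regressors has $R^*\gtrsim\eps^{2/3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For Adam, the proof isolates three costs. Noise costs $\alpha$. When a strong regressor becomes weak, the gain stays small for $1/\delta_2$ steps, and the resulting lag costs $\eps^2/(\alpha\delta_2)$. When a regressor returns after a long absence, the gain falls before the accumulated error is corrected, which costs $\eps\delta_2/\alpha^2$. The last two costs pull $\delta_2$ in opposite directions, and
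\[
\alpha^3\cdot\frac{\eps^2}{\alpha\delta_2}\cdot\frac{\eps\delta_2}{\alpha^2}=\eps^3
\]
gives $(R^*)^5\gtrsim\eps^3$. All three costs occur with one active coordinate and deterministic regressors.
\end{remark}

\subsection{Choice of the offset}
The offset $c_0$ is often regarded as a numerical safeguard and set close to zero. The next theorem determines its effect on tracking. The restriction on $\beta_1$ includes the ranges required in~\cite{KB} and in the prediction theorem of~\cite{ZJG}.

\begin{theorem}\label{thm:offset}
Let $p=1/2$. For all sufficiently small $\eps$, uniformly in $c_0\in(0,1]$,
\begin{equation}\label{eq:offset}
\inf_{\alpha>0,\ \beta_1^2\le\sqrt{\beta_2}}R^*\asymp
\begin{cases}
\eps^{4/7},&c_0\le\eps^{2/7},\\
(\eps^2/c_0)^{1/3},&\eps^{2/7}\le c_0\le\eps^{1/5},\\
(\eps c_0)^{1/2},&\eps^{1/5}\le c_0\le1 .
\end{cases}
\end{equation}
In particular, the order $\eps^{3/5}$ requires $c_0\asymp\eps^{1/5}$ in this range of $\beta_1$.
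\end{theorem}

\begin{remark}
A larger offset has been observed to stabilize Adam under nonstationarity~\cite{Lyle}, and the upper bounds in~\cite{Sahu} suggest a tradeoff. Theorem~\ref{thm:offset} proves that both sides of this tradeoff occur. In terms of the stepsize, the optimal tuning is $1-\beta_2\asymp\alpha^{4/3}$ and $c_0\asymp\alpha^{1/3}$.
\end{remark}

\section{Proofs of the main theorems}\label{sec:proofs}
\subsection{Upper bounds}
Write $\av{X_k}=n^{-1}\sum_{k=1}^n\E X_k$. Relations between such averages are understood up to terms that vanish as $n\to\infty$. In particular, the index of a bounded sequence may be shifted. Put
\[
Z_k=\|g_k\odot e_k\|^2,\qquad\tau=\min\Bigl\{1,\frac{\mu\gamma}{8L\sqrt d}\Bigr\},\qquad\kappa_0=\frac{\mu\gamma}{8M^2}.
\]
We take $\kappa$ so small that $\delta_2\le\kappa$ implies $\beta_2\ge1/2$ and $\bar\beta\le\beta_2^2$. For $p=0$ the iterates do not depend on $\beta_2$, so we may assume $\delta_2\le\kappa$ in that case too. Lemmas~\ref{lem:log}--\ref{lem:lyap} hold under the hypotheses of any part of Theorem~\ref{thm:upper}. In computations on one coordinate, its index is omitted.

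\begin{lemma}\label{lem:log}
In each coordinate, with $0/0=0$,
\begin{equation}\label{eq:steps}
\av{\xi_k^2/v_{k+1}}\le2,\qquad\av{m_k^2/q_k}\lesssim1,\qquad\alpha^2\av{m_k^2/q_k^2}\lesssim\alpha .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Once $v_k$ is positive it stays positive, and
\[
\frac{\delta_2\xi_k^2}{v_{k+1}}=1-\frac{\beta_2v_k}{v_{k+1}}\le\log\frac{v_{k+1}}{\beta_2v_k}\le\log\frac{v_{k+1}}{v_k}+2\delta_2 .
\]
Since $v_k\le M^4$, the time average of $\xi_k^2/v_{k+1}$ has upper limit at most $2$ on every path. Its terms are at most $1/\delta_2$, so the reverse Fatou lemma gives the first bound.

Next, $m_{k+1}^2\le\sum_{i=0}^k\delta_1\beta_1^i\xi_{k-i}^2$ and $v_{k+1}\ge\beta_2^iv_{k+1-i}$. Also $\sum_i\delta_1(\beta_1/\beta_2)^i\le\delta_1/(1-\sqrt{\beta_1})\le2$. Hence $\av{m_k^2/v_k}\le4$, and the second bound follows from $q_k\gtrsim v_k$. For the third, use $q_k\ge\alpha$ if $\alpha\le c_0$, and $q_k^2\ge v_k$ if $p=1/2$.
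\end{IEEEproof}

\begin{lemma}\label{lem:exc}
$\av{(g_k^\T e_k)^2}\ge\frac\gamma4\av{Z_k}-C(\alpha+\eps^2)$.
\end{lemma}
\begin{IEEEproof}
For $t=jh<k\le t+h$, let $b_k=g_k(\hat\theta_t)\odot e_t$. Since $\hat\theta_t$ and $e_t$ are $\mathcal F_t$-measurable, Assumption~\ref{a3} gives $\av{(\one^\T b_k)^2}\ge\gamma\av{\|b_k\|^2}$. Assumption~\ref{a2}(i) and the boundedness of $D$ give
\[
\|g_k\odot e_k-b_k\|\lesssim\sum_{i=t+1}^{t+h}\bigl(\alpha\|m_i/q_i\|+\|\Delta_i\|\bigr).
\]
By Lemma~\ref{lem:log}, the average square of this quantity is $O(\alpha+\eps^2)$. Now apply $(a+b)^2\ge a^2/2-b^2$ twice, first to pass from $g_k^\T e_k$ to $\one^\T b_k$, and then from $b_k$ to $g_k\odot e_k$.
\end{IEEEproof}

The next lemma allows a Lyapunov weight that differs slightly from the denominator $q_k$. This freedom is needed because $v\mapsto v^p$ has infinite slope at zero when $0<p<1$.

\begin{lemma}\label{lem:lyap}
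Let $r_k\in[1,1+\tau]^d$ be adapted and $w_k=r_k\odot q_k$. Suppose that
\begin{equation}\label{eq:Gamma}
\sum_{i=1}^d\Bigl[(w_{k+1,i}-w_{k,i})e_{k,i}^2+2w_{k,i}|e_{k,i}\Delta_{k,i}|\Bigr]
\le\kappa_0\alpha\|\xi_k\odot e_k\|^2+\Gamma_k .
\end{equation}
Then
\begin{equation}\label{eq:master}
\av{Z_k}\lesssim\alpha+\eps+\av{\|r_{k+1}-r_k\|}+\alpha^{-1}\av{\Gamma_k}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\theta_k\in D$, in each coordinate $|e_{k+1}+\Delta_{k+1}|\le|e_k-\alpha m_{k+1}/q_{k+1}|$. Squaring and multiplying by $w_{k+1}$ gives
\begin{align*}
w_{k+1}e_{k+1}^2-w_ke_k^2\le{}&(w_{k+1}-w_k)e_k^2+2w_{k+1}|e_{k+1}\Delta_{k+1}|\\
&-2\alpha r_{k+1}e_km_{k+1}+2\alpha^2m_{k+1}^2/q_{k+1}.
\end{align*}
The left side telescopes. Sum over coordinates, average, and shift the index of the drift term. By \eqref{eq:steps}, \eqref{eq:Gamma} and $\|\xi_k\odot e_k\|^2\le M^2Z_k$,
\begin{equation}\label{eq:energy}
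2\av{(r_{k+1}\odot e_k)^\T m_{k+1}}\le\frac{\mu\gamma}8\av{Z_k}+\alpha^{-1}\av{\Gamma_k}+C\alpha .
\end{equation}

Since $\xi_k=m_{k+1}+(\beta_1/\delta_1)(m_{k+1}-m_k)$, summation by parts gives, in each coordinate,
\[
\av{r_ke_k\xi_k}=\av{r_ke_km_{k+1}}+\frac{\beta_1}{\delta_1}\av{(r_ke_k-r_{k+1}e_{k+1})m_{k+1}}.
\]
Here $|(e_{k+1}-e_k)m_{k+1}|\le\alpha m_{k+1}^2/q_{k+1}+M^2|\Delta_{k+1}|$. Therefore
\begin{equation}\label{eq:parts}
\bigl|\av{(r_k\odot e_k)^\T\xi_k}-\av{(r_{k+1}\odot e_k)^\T m_{k+1}}\bigr|
\lesssim\alpha+\eps+\av{\|r_{k+1}-r_k\|}.
\end{equation}
Finally, Assumption~\ref{a2}(ii)--(iii) gives
\[
\E[(r_k\odot e_k)^\T\xi_k\mid\mathcal F_k]\ge\mu(g_k^\T e_k)^2-\tau L\sqrt d\,Z_k .
\]
By Lemma~\ref{lem:exc} and the choice of $\tau$, we get $\av{(r_k\odot e_k)^\T\xi_k}\ge\frac{\mu\gamma}8\av{Z_k}-C(\alpha+\eps^2)$. Together with \eqref{eq:energy} and \eqref{eq:parts}, this proves \eqref{eq:master}.
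\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
(i) Put $\nu=(\tau c_0)^{1/p}$ and, in each coordinate,
\[
w_k=c_0+(v_k+\nu)^p=(1+\tau)c_0+\sigma_k,\qquad\sigma_k=(v_k+\nu)^p-\nu^p\ge0 .
\]
Then $r_k=r(v_k)$, where
\[
r(v)=\frac{c_0+(v+\nu)^p}{c_0+v^p}=1+\frac{(v+\nu)^p-v^p}{c_0+v^p}.
\]
By concavity of $v^p$, this function is nonincreasing, with values in $[1,1+\tau]$. Hence $r_{k+1}\le r(\beta_2v_k)\le\beta_2^{-p}r_k$, so each upward increment of $r_k$ is $O(\delta_2)$. Since $r_k$ is bounded, its upward and downward increments have the same average. Thus $\av{\|r_{k+1}-r_k\|}\lesssim\delta_2\lesssim\alpha$.

Concavity also gives
\[
w_{k+1}-w_k\le p(v_k+\nu)^{p-1}\delta_2(\xi_k^2-v_k)\le\delta_2\nu^{p-1}\xi_k^2-p\delta_2\sigma_k,
\]
where we used $v(v+\nu)^{p-1}\ge(v+\nu)^p-\nu^p$. If $\kappa\le\kappa_0\tau^{(1-p)/p}$, then $\delta_2\nu^{p-1}\le\kappa_0\alpha$. The negative term absorbs the part of the drift that is weighted by $\sigma_k$, because
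\begin{equation}\label{eq:absorb}
2\sigma_k|e_k\Delta_k|\le p\delta_2\sigma_ke_k^2+\frac{\sigma_k\Delta_k^2}{p\delta_2}.
\end{equation}
As $\sigma_k$ and $e_k$ are bounded, \eqref{eq:Gamma} holds with
\begin{equation}\label{eq:Gk}
\Gamma_k=C\bigl(c_0\|\Delta_k\|+\|\Delta_k\|^2/\delta_2\bigr).
\end{equation}
Lemma~\ref{lem:lyap} and $\eps\le\alpha+\eps^2/\alpha$ give \eqref{eq:upper}.

(ii) Take $r_k=\one$ and $\sigma_k=\sqrt{v_k}$. Since $1-\sqrt{\beta_2}\ge\delta_2/2$,
\[
w_{k+1}-w_k\le\frac{\delta_2\xi_k^2}{\sqrt{v_{k+1}}}-\frac{\delta_2}2\sigma_k
\le\kappa_0\alpha\xi_k^2+\frac{\delta_2^2}{4\kappa_0\alpha}\frac{\xi_k^2}{v_{k+1}}-\frac{\delta_2}2\sigma_k .
\]
Use \eqref{eq:absorb} as before. By Lemma~\ref{lem:log}, the middle term adds $O(\delta_2^2/\alpha)$ to the average of \eqref{eq:Gk}.

(iii) Take $r_k=\one$. The weight is constant, so \eqref{eq:Gamma} holds with $\Gamma_k=C\|\Delta_k\|$.

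The tuning \eqref{eq:tuning} satisfies the hypotheses of (i) if $p>0$ and of (iii) if $p=0$. Substitution gives the last assertion.
\end{IEEEproof}

\subsection{Lower bounds}
From now on we work in $\mathcal B(\eps)$, so \eqref{eq:linear} holds. In every example below $|\phi_k|$ is deterministic. Since $\xi_k^2=\phi_k^2$, the gains $\alpha/q_k$ are then deterministic as well.

\begin{lemma}\label{lem:clip}
Let $x_{k+1}=\Pi(x_k+a_k)$ and $x'_{k+1}=\Pi(x'_k+a'_k)$ be scalar sequences with $x_0=x_0'$. Then
\[
|x_n-x_n'|\le\max_{0\le j\le n}\Bigl|\sum_{k=j}^{n-1}(a_k-a_k')\Bigr| .
\]
\end{lemma}
\begin{IEEEproof}
The map $\Pi$ is nondecreasing and $1$-Lipschitz, so $(x_{k+1}-x'_{k+1})_+\le\bigl((x_k-x_k')_++a_k-a_k'\bigr)_+$. Iterate, and then exchange the two sequences.
\end{IEEEproof}

For integers $1\le n\le T\le1/\eps$ and $s\in(0,1]$, define a system $\mathcal S(T,n,s)\in\mathcal B(\eps)$ as follows. Only the first coordinates of $\phi_k$ and $\theta_k$ are nonzero, and we omit their index. Time is divided into cycles, each with an independent fair sign $\varsigma$ and four stages of $T$ steps:
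\begin{enumerate}
\item $\phi_k=1$ and $\theta_k=0$.
\item $\phi_k=0$, and $\theta_k$ moves to $\varsigma\eps T$ in steps of size $\eps$.
\item $\theta_k=\varsigma\eps T$. In the first $n$ steps, called test steps, $\phi_k=s$. Afterwards $\phi_k=0$.
\item $\phi_k=0$, and $\theta_k$ returns to $0$ in steps of size $\eps$.
\end{enumerate}
In a given cycle, let $e^{(j)}$ be the error at test step $j$, and put $B^2=n^{-1}\sum_{j=1}^n|e^{(j)}|_2^2$. The average prediction error over that cycle is at least $ns^2B^2/(4T)$.

\begin{lemma}\label{lem:lag}
Suppose that the gain at test step $j$ of a cycle is at most $\eta_j$, where $\eta_1\ge\dots\ge\eta_n$. Then, for every $\beta_1\in[0,1)$,
\begin{equation}\label{eq:lag}
\eps T\le B+2\mu s^2\sum_{j=1}^n\eta_j|e^{(j)}|_2+4s\Bigl(\sum_{j=1}^n\eta_j^2\Bigr)^{1/2}.
\end{equation}
If, for every $s$, the test gains of $\mathcal S(T,T,s)$ are at most $\bar\eta$ in all sufficiently late cycles, then
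\begin{equation}\label{eq:lag2}
\min\{\eps^2T^2,\ \eps^2T/\bar\eta\}\le32\bigl(R^*+\min\{\bar\eta,1/T\}\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
From the start of stage 3, run a second copy $x'$ of the estimate with the same gains and initial state, but with no new gradients entering its momentum. The state at that time is independent of $\varsigma$, and hence so is $x'$. Thus $|x'-\varsigma\eps T|_2\ge\eps T$ at every test step.

Let $\lambda_j\le\eta_j$ and $\xi^{(j)}$ be the gain and the gradient at test step $j$. After $l$ steps, the accumulated unclipped increments of the two copies differ by
\[
I_l=\sum_{i\ge0}\delta_1\beta_1^i\sum_{j=1}^{l-i}\lambda_{j+i}\,\xi^{(j)} .
\]
By \eqref{eq:linear}, $\xi^{(j)}$ is $\mu s^2e^{(j)}$ plus a martingale difference with variance at most $s^2$. The coefficients $\lambda_{j+i}\le\eta_j$ are deterministic. Doob's inequality for each $i$, followed by Minkowski's inequality, gives
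\[
\Bigl|\max_{l\le n}|I_l|\Bigr|_2\le\mu s^2\sum_j\eta_j|e^{(j)}|_2+2s\Bigl(\sum_j\eta_j^2\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:clip}, the two copies differ by at most $2\max_l|I_l|$. The triangle inequality, at a test step with $|e^{(j)}|_2\le B$, proves \eqref{eq:lag}.

For \eqref{eq:lag2}, choose $s^2=\min\{1,1/(\bar\eta T)\}$. Then \eqref{eq:lag} gives $\eps T\le2B+4s\bar\eta\sqrt T$, and so $s^2\eps^2T^2\le8s^2B^2+32s^2\bar\eta$. Averaging over cycles completes the proof.
\end{IEEEproof}

The next lemma shows that neither long momentum nor projection removes the cost of noise.

\begin{lemma}\label{lem:noise}
Let $\phi_k=(1,0,0)^\T$ and $\theta_k=0$ for all $k$. If the deterministic gain of the first coordinate converges to $\eta>0$, then $\mathcal R\gtrsim\min\{1,\eta\}$, uniformly in $\beta_1\in[0,1)$.
\end{lemma}
\begin{IEEEproof}
Write $\beta=\beta_1$ and $\delta=\delta_1$, and consider the Markov chain on $[-1,1]^2$ given by
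\[
m'=\beta m+\delta\xi,\qquad\tilde x=x-\eta m',\qquad x'=\Pi(\tilde x),
\]
where $\xi=\pm1$ has conditional mean $\mu x$. Its kernel is weakly continuous in $(x,m,\eta)$. Therefore any weak limit of the time-averaged laws of $(\hat\theta_{k,1},m_{k,1})$ is invariant for this chain. Under such a law, $P\triangleq\E x^2\le\min\{1,\mathcal R\}$.

Given $(x,m)$, the two values of $\tilde x$ are $2\eta\delta$ apart, and each has probability at least $3/7$. Thus $P\ge\frac37\min\{1,\eta\delta\}^2$. We may therefore assume that $\eta\delta$ is below a small absolute constant.

\emph{Step 1: the momentum.} Put $\omega=\sqrt{\eta\mu\delta}$ and $u=\eta m/\omega$. Then $\tilde x=x-\omega u'$ and $|u'-u|\le2\omega/\mu$. Invariance gives
\[
0=\E[x'\Pi(u')-x\Pi(u)]=\E[(x'-x)\Pi(u')]+\E[x(\Pi(u')-\Pi(u))].
\]
The first integrand on the right is nonpositive. When $|x'|<1$ it is at most $-\omega\min\{u'^2,1\}$. Since $\mathbb P(|x'|=1)\le P$, we obtain
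\begin{equation}\label{eq:virial}
\E\min\{u^2,1\}\le2\sqrt P/\mu+P\le15\sqrt P .
\end{equation}

\emph{Step 2: a test function unaffected by projection.} Define
\[
a=\frac{\eta\mu}\delta,\qquad z=x-\frac{\eta\beta}\delta m,\qquad
U(x,m)=\frac{z^2+ax^2}{1+a},\qquad\rho^2=\frac{\eta^2}{1+a}.
\]
Then $\rho^2\le7\eta\delta$ is small. Also $(x-z)^2\le au^2$, so $U\le2x^2+2u^2$. By \eqref{eq:virial}, $\E\min\{U,1\}\lesssim\sqrt P$.

If $|x|\ge1$ and $|m|\le1$, then $U\ge1/15$. Indeed, $|z|\ge1/2$ when $a\le1/14$, and $a/(1+a)\ge1/15$ otherwise. Let $F(t)=-(1-15t)_+^2$. This function is nondecreasing and constant on $[1/15,\infty)$. Consequently
\[
F(U(x',m'))=F(U(\tilde x,m')).
\]

\emph{Step 3: its drift.} At $(\tilde x,m')$ the value of $z$ is $z-\eta\xi$, and $\tilde x^2\ge x^2-2\eta xm'$. Hence $U(\tilde x,m')\ge U+J$, where
\[
(1+a)J=\eta^2-2\eta\xi z-2\eta\mu x(x-z)-2\eta^2\mu x\xi .
\]
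It follows that
\[
\E[J\mid x,m]=\rho^2\bigl[1-2\mu(\eta^{-1}+\mu)x^2\bigr],\qquad|J|\le3\rho(\sqrt U+x^2+\rho).
\]
If $U\ge1$, then $U+J\ge1/2$ for small $\rho$, and $F$ does not change. If $U<1$, use $F(U+J)-F(U)\ge F'(U)J-225J^2$. Note that $F'$ vanishes on $[1,\infty)$ and that $30-450\min\{U,1\}\le F'(U)\le30$. Invariance now gives
\[
0\ge\rho^2\Bigl[30-C\Bigl(\E\min\{U,1\}+\frac P{\min\{1,\eta\}}+\rho^2\Bigr)\Bigr].
\]
Since $\rho$ is small, $1\lesssim\sqrt P+P/\min\{1,\eta\}$. This proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
We begin with (iv). Use $\mathcal S(T,T,1)$ with $T=\lfloor\eps^{-2/3}/4\rfloor$. The logarithm of the noise density is $1$-Lipschitz. A shift by $t\le1$ therefore has Kullback--Leibler divergence at most $t(e^t-1)\le2t^2$. The laws of the data under $\varsigma=1$ and $\varsigma=-1$ have divergence at most $8\eps^2T^3\le1/8$, and hence total variation distance at most $1/4$. Any estimator thus has $B^2\ge\frac34\eps^2T^2$, which proves (iv). In particular, $R^*+\eps\lesssim R^*$ in what follows.

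The upper bound in (i) is Theorem~\ref{thm:upper}, and the lower bound for $p=1$ is (iv). Let $p<1$, fix any tuning, and write $R=R^*$ and $\eta=\alpha/(1+c_0)$. We may assume
\begin{equation}\label{eq:small}
R\le c\sqrt\eps
\end{equation}
for a small constant $c=c(p)$, since otherwise the lower bound in (i) holds already. The hypothesis of (ii) also implies \eqref{eq:small} for small $\eps$.

\emph{Step 1: noise and offset.} In Lemma~\ref{lem:noise} the gain tends to $\eta$, so $\eta\lesssim R$. All gains are at most $\alpha/c_0$, so \eqref{eq:lag2} with $T=\lfloor1/\eps\rfloor$ gives $\eps c_0/\alpha\lesssim R$. If $c_0>1$, the product of these two bounds gives $\eps\lesssim R^2$, contrary to \eqref{eq:small}. Hence
\begin{equation}\label{eq:c1}
c_0\le1,\qquad\alpha\lesssim R,\qquad\eps c_0/\alpha\lesssim R .
\end{equation}
By \eqref{eq:small} and \eqref{eq:c1},
\begin{equation}\label{eq:large}
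\min\{1,\eps/\alpha\}\gtrsim R/c .
\end{equation}

\emph{Step 2: a returning regressor.} Use $\mathcal S(T,n,1)$ with $T=\lfloor1/\eps\rfloor$. The second moment used at test step $j$ is at least $1-\beta_2^j\ge j\delta_2/(1+j\delta_2)$. We may therefore take $\eta_j=\alpha(1+(j\delta_2)^{-p})$, for which
\[
\sum_{j=1}^n\eta_j\le\alpha n+\frac{\alpha n^{1-p}}{(1-p)\delta_2^p}.
\]
This sum is at most $1/20$ if
\[
n=\Bigl\lfloor c'\min\bigl\{1/\eps,\ 1/\alpha,\ (\delta_2^p/\alpha)^{1/(1-p)}\bigr\}\Bigr\rfloor
\]
and $c'=c'(p)$ is small. If $n\ge1$, then \eqref{eq:lag} and $|e^{(j)}|\le2$ give $1/2\le B+5\sum_j\eta_j$. So $B\ge1/4$ and $R\ge\eps n/64$. Whether or not $n\ge1$, we conclude that $\eps(n+1)\lesssim R$. For small $c$, \eqref{eq:large} shows that the minimum in the definition of $n$ must be its third entry. Thus
\begin{equation}\label{eq:c2}
\delta_2^p\lesssim\alpha(R/\eps)^{1-p}.
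\end{equation}
It follows that $(\delta_2/\alpha)^p\lesssim(\alpha R/\eps)^{1-p}\lesssim c^{2(1-p)}$. For $p=0$ and small $c$ this is impossible, which proves (i) in that case. For $p>0$ and small $c$ it gives $\delta_2\le\alpha\le1/8$.

\emph{Step 3: a weakening regressor.} Use $\mathcal S(T,T,s)$ with $T=\lfloor\frac18\min\{1/\delta_2,1/\eps\}\rfloor\ge1$. At a test step, the first stages of the current and earlier cycles contribute to $v$ an amount whose lower limit is at least
\[
\beta_2^{2T}\,\frac{1-\beta_2^T}{1-\beta_2^{4T}}\ge\frac{\beta_2^{2T}}4\ge\frac3{16}.
\]
So $v\ge1/6$ at the test steps of all late cycles, and we may take $\bar\eta=6\alpha$. By \eqref{eq:lag2} and \eqref{eq:c1},
\[
\min\{\eps^2T^2,\ \eps^2T/\alpha\}\lesssim R .
\]
If $\delta_2\le\eps$, this contradicts \eqref{eq:large}. Hence $T\asymp1/\delta_2\ge1/\alpha$, and
\begin{equation}\label{eq:c3}
\delta_2\gtrsim\eps^2/(\alpha R).
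\end{equation}

\emph{Step 4: conclusion.} Substituting \eqref{eq:c3} into \eqref{eq:c2} and using \eqref{eq:c1}, we obtain
\begin{equation}\label{eq:final}
\eps^{1+p}\lesssim\alpha^{1+p}R\lesssim R^{2+p}.
\end{equation}
This proves (i). Under the hypothesis of (ii), \eqref{eq:c1} and \eqref{eq:final} give the order of $\alpha$. Then \eqref{eq:c2} and \eqref{eq:c3} give the order of $\delta_2$, and \eqref{eq:c1} bounds $c_0$.

For (iii), add to $\mathcal S(T,T,s)$ a second regressor coordinate $\pm(1-\phi_{k,1}^2)^{1/2}$, with independent fair signs. The conditional second-moment matrix is diagonal, so the system remains in $\mathcal B(\eps)$. Now $\|\xi_k\|=1$, and the shared gain converges to $\eta$, as it does in Lemma~\ref{lem:noise}. Lemma~\ref{lem:lag} still applies, because the cross terms vanish when expectations are taken over the new sign. With $T=\lfloor1/\eps\rfloor$ and $\bar\eta=2\eta$, the two lemmas give $R^*\gtrsim\min\{1,\eps/\eta\}$ and $R^*\gtrsim\min\{1,\eta\}$. Hence $R^*\gtrsim\sqrt\eps$.
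\end{IEEEproof}

\subsection{Small offsets}
With a small offset, the preconditioner follows the changing scales of weak regressors. If their correlations change as well, the average update can point away from the true parameter.

\begin{lemma}\label{lem:pump}
There is an absolute constant $\kappa_1\in(0,1)$ with the following property for all sufficiently small $\eps$. If $p=1/2$, $\beta_1^2\le\sqrt{\beta_2}$, and $s\in(0,1]$ satisfies
\[
c_0\le\kappa_1s,\qquad\alpha s\le\kappa_1\delta_2,\qquad s\ge\alpha\log^2(1/\eps),
\]
then $R^*\gtrsim s^2$.
\end{lemma}
\begin{IEEEproof}
Let $T=\lceil K/\delta_2\rceil$. We will choose $K\ge1$ large and then $\kappa_1$ small. The constants in $O(\cdot)$ are independent of both. Note that $\delta_2\le1-\beta_1^4\le4\delta_1$ and $\alpha sT\le2K\kappa_1$.

\emph{Step 1: the system.} Let $\theta_k=\varsigma_k\one$. At each step, independently with probability $\eps^2/6$, the sign $\varsigma_k$ is redrawn uniformly. Then $\E\|\Delta_k\|^2=\eps^2$.

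The regressors cycle through three phases of $T$ steps. In phase $l$, set $\phi_{k,l}=s$ and $\phi_{k,i}=-(s/13)b_{k,i}$ for $i\ne l$, where the $b_{k,i}$ are independent signs with mean $3/4$. Let $H_k=\E\phi_k\phi_k^\T$. After normalization of its diagonal and a permutation, $H_k$ becomes
\[
\begin{bmatrix}1&-3/4&-3/4\\-3/4&1&9/16\\-3/4&9/16&1\end{bmatrix}.
\]
One eigenvalue is $7/16$. The other two have sum $41/16$ and product $7/16$. All three exceed $1/6$, so the system belongs to $\mathcal B(\eps)$.

In phase $l$, column $l$ of $\operatorname{diag}(|\phi_k|)^{-1}H_k$ has sum $-s/2$, and each other column has sum $s/16$. Call any $3T$ consecutive indices a period. Over a period,
\begin{equation}\label{eq:column}
\sum_j\one^\T\operatorname{diag}(|\phi_j|)^{-1}H_j=-\tfrac38sT\,\one^\T .
\end{equation}

\emph{Step 2: effective gains.} We consider only times so late that $q_j\ge s/14$ in all coordinates. Define
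\[
a_j=\alpha\sum_{n\ge0}\delta_1\beta_1^n/q_{j+1+n}=O(\alpha/s).
\]
At step $i$ of a phase, $|v_{j+1}-\phi_j^2|\le\beta_2^is^2$ in each coordinate. Thus $1/q_{j+1}-1/|\phi_j|=O((\beta_2^i+\kappa_1)/s)$. Moreover, $|\phi_{j+n}|\ne|\phi_j|$ for at most $3n$ indices $j$ of a period. Summing over a period gives
\begin{equation}\label{eq:gain}
\sum_j\bigl\|a_j-\alpha/|\phi_j|\bigr\|
=O\Bigl(\frac\alpha s\Bigl[\frac1{\delta_2}+\frac1{\delta_1}+\kappa_1T\Bigr]\Bigr)
=O\Bigl(\frac{\alpha T}s\Bigl[\frac1K+\kappa_1\Bigr]\Bigr).
\end{equation}

Write $\xi_j=\mu H_je_j+\chi_j$. Conditionally on the past and on $\theta_j$, before $\phi_j$ is drawn, $\chi_j$ has mean zero. Its entries are bounded by $2s$. Split $m_j=\bar m_j+\tilde m_j$ into the moving averages of these two parts, so that $\bar m_j=O(s^2)$. The relation $a_j=\alpha\delta_1/q_{j+1}+\beta_1a_{j+1}$ gives
\[
\alpha\bar m_{j+1}/q_{j+1}=\mu\,a_j\odot H_je_j+\frac{\beta_1}{\delta_1}\bigl(a_j\odot\bar m_j-a_{j+1}\odot\bar m_{j+1}\bigr).
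\]
Since $\alpha s/\delta_1\le4\kappa_1$, on any interval $I$ we have
\begin{equation}\label{eq:drift}
\sum_{j\in I}\alpha\one^\T(\bar m_{j+1}/q_{j+1})=\mu\sum_{j\in I}a_j^\T H_je_j+O(\kappa_1).
\end{equation}

\emph{Step 3: noise.} Fix a late time $k$ and put $N=\lceil\eps^{-2}\rceil$. Each coordinate of $\sum_{j\in I}\alpha\tilde m_{j+1}/q_{j+1}$ is a combination of martingale differences bounded by $2s$. The coefficients are deterministic, lie in $[0,14\alpha/s]$, and have sum at most $14\alpha|I|/s$. Apply Azuma's inequality and use $(1+\alpha s|I|)^2\ge4\alpha s|I|$. Except with probability $O(N^2)\exp(-c\kappa_1^2s/\alpha)$, with $c>0$ absolute,
\begin{equation}\label{eq:good}
\Bigl|\sum_{j\in I}\alpha\tilde m_{j+1}/q_{j+1}\Bigr|\le\kappa_1(1+\alpha s|I|)
\end{equation}
in every coordinate and for every interval $I\subset[k-N,k]$. The exceptional probability tends to zero with $\eps$.

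With probability at least $1-e^{-1/6}$, the sign is redrawn in $(k-N,k]$. Let $t_0$ be the last such time. The new sign is independent of $\hat\theta_{t_0}$, and $\|\hat\theta_{t_0}-\one\|_1+\|\hat\theta_{t_0}+\one\|_1=6$. Hence, for small $\eps$, there is an event of probability at least $1/15$ on which $t_0$ exists, $\|e_{t_0}\|_1\ge3$, and \eqref{eq:good} holds.

\emph{Step 4: the error persists.} We show that $\|e_k\|_1\ge1$ on this event. By symmetry assume $\varsigma_{t_0}=-1$. On $[t_0,k]$ all entries of $e_j$ are then nonnegative, and $Y_j\triangleq\|e_j\|_1=\one^\T e_j$.

Suppose that $t_2$ is the first time in $[t_0,k]$ with $Y_{t_2}<1$. Let $t_1\in[t_0,t_2)$ be the last earlier time with $Y_{t_1}\ge2$. On $(t_1,t_2]$ no coordinate of the estimate equals $1$, so projection can only increase $Y_j$. By \eqref{eq:drift} and \eqref{eq:good},
\begin{equation}\label{eq:Y}
Y_{t_2}\ge2-O(\kappa_1)+\sum_{j=t_1}^{t_2-1}\bigl(-\mu a_j^\T H_je_j-3\kappa_1\alpha s\bigr).
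\end{equation}
Divide $[t_1,t_2)$ into periods and a remainder. The remainder contributes $O(\alpha sT)=O(K\kappa_1)$. Within a period, Lemma~\ref{lem:clip} with $a'_k=0$, together with \eqref{eq:good} and $\alpha\bar m_j/q_j=O(\alpha s)$, shows that $e_j$ changes by $O(K\kappa_1)$. Also $Y_j\ge1$ at the start of the period. By \eqref{eq:column} and \eqref{eq:gain}, the period contributes at least
\[
\alpha sT\Bigl[\frac{3\mu}8-O\Bigl(\frac1K+K\kappa_1\Bigr)\Bigr].
\]
Choose $K$ and then $\kappa_1$ so that this is nonnegative and the other error terms in \eqref{eq:Y} total less than $1$. Then $Y_{t_2}>1$, a contradiction.

Thus $\mathbb P(\|e_k\|_1\ge1)\ge1/15$ for all late $k$. Since $\phi_k$ is independent of $e_k$,
\[
\E(\phi_k^\T e_k)^2\ge\tfrac16(s/13)^2\,\E\|e_k\|^2\gtrsim s^2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:offset}]
For the upper bound, take any fixed $\beta_1<1$ and let $\alpha$ equal the right-hand side of \eqref{eq:offset}. If $c_0\le\eps^{2/7}$, apply Theorem~\ref{thm:upper}(ii) with $\delta_2=\kappa\eps^{6/7}$. Otherwise $\alpha\le c_0$, and we apply Theorem~\ref{thm:upper}(i) with $\delta_2=\kappa\alpha c_0$. In each case every term of the bound is $O(\alpha)$, and $\beta_1\le\beta_2^2$ by the choice of $\kappa$.

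For the lower bound, the right-hand side of \eqref{eq:offset} equals $\max\{\sqrt{\eps c_0},W\}$, where
\[
W=\min\{\eps^{4/7},(\eps^2/c_0)^{1/3}\}.
\]
It is at most $\sqrt\eps$, so we may assume \eqref{eq:small}. Then \eqref{eq:c1}, \eqref{eq:c3} and $\delta_2\le\alpha$ hold, and \eqref{eq:c1} gives $R\gtrsim\sqrt{\eps c_0}$.

Suppose that $R\le c''W$ for a small constant $c''$, and put $s=\kappa_1\delta_2/\alpha\le1$. By \eqref{eq:c3} and \eqref{eq:c1},
\[
s\gtrsim\frac{\eps^2}{\alpha^2R}\gtrsim\frac{\eps^2}{R^3}\ge(c'')^{-3}\max\{\eps^{2/7},c_0\}.
\]
For small $c''$ this gives $c_0\le\kappa_1s$ and $s/\alpha\gtrsim\eps^{-2/7}$. Lemma~\ref{lem:pump} therefore applies, and $R\gtrsim(c'')^{-6}\eps^{4/7}$. This contradicts $R\le c''\eps^{4/7}$ when $c''$ is small. Hence $R\gtrsim W$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
When regressor amplitudes may vary and vanish, the power $p$ of the second moment determines the tracking exponent $(1+p)/(2+p)$. Adam lies strictly between constant-gain algorithms and the minimax rate. Its best stepsize, memory and offset are fixed in order by the size of the drift. Removing the square root reaches the minimax rate at the same linear cost per step.

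These are worst-case, long-run results for constant hyperparameters. The upper bounds require bounded gradients, a box constraint and Assumption~\ref{a3}, so they do not replace the excitation-free bound of~\cite{ZJG} for collinear data. The lower bounds are proved for absolute-value loss. This establishes sharpness for the class of Theorem~\ref{thm:upper}, but not for each loss separately. The optimal dependence on $d$, $h$ and $\gamma$, and tuning without knowledge of $\eps$, are not addressed here.

\end{document}
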